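# Fitting Arbitrarily Overlapping Communities from One Pure Node Each

Claude

*Autonomous unpublished manuscript*

***Abstract*— Consider a graph on $n$ nodes with $K$ overlapping communities. Two nodes are linked with probability $p$ if they share a community, and with probability $q<p$ otherwise. Let $\lambda=n(p-q)^2/p$, and suppose that $p,q,K$ are known. Our only structural assumption is that every community has at least one pure node, that is, a member of no other community. For every fixed $\varepsilon$, we give a polynomial-time algorithm which, when $\lambda\ge K\log n\cdot\mathrm{polylog}\,K$, outputs $O(K)$ sets that reproduce the true co-membership relation on all but $\varepsilon n^2$ pairs. For $p+q\le1$ and small $\varepsilon$, this condition is information-theoretically optimal up to the logarithmic factors. Under an additional separation condition, we also recover the communities exactly, with no restriction on their number.**

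## I. Introduction

A basic question in community detection is how much signal an efficient algorithm needs. We study it for overlapping communities in the model of Ray, Ghaderi, Sanghavi and Shakkottai [1], where the probability of an edge depends only on whether its endpoints share a community.

The algorithm of [1] locates a cluster of pure nodes in each community and uses it to classify the other nodes. The clusters must be large enough to be found. At logarithmic degree, a constant fraction of all nodes must be pure in each community. Pairwise overlaps are also restricted. This leaves open what can be learned when overlaps are arbitrary and almost no node is pure.

The difficulty is that the mean of the adjacency matrix is governed by a Boolean product, whose real rank can be exponential in $K$. The pairs that belong only to a given community may form a $1/K$ fraction of all pairs, spread thinly over most of the graph. They then contribute singular values of order $n/K$, against noise of order $n/\sqrt\lambda$. This suggests that $\lambda$ must be of order $K^2$, although a node is described by only $K$ bits.

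We show that one pure node per community, at an unknown position, brings the requirement down to nearly $K$. In a sparse graph, the edges of one pure node are too few to classify the other nodes. They do allow us to estimate how many members of its community lie in a given large set. We use these estimates to successively remove sets that contain few members. This produces a sparse pattern of pairs which retains the signal of the community and little of the noise. A convex program then combines the patterns.

**Contributions:**

- We fit arbitrarily overlapping communities, each with a pure node, in polynomial time at $\lambda$ nearly linear in $K$ (Theorem 1). No assumption is made on sizes, overlaps, separation or memberships per node.
- When every outsider of a community shares nothing with sufficiently many of its members, we obtain exact recovery from one pure node per community, for any $K\geq2$ (Theorem 2).
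- We prove three limits (Propositions 2–4). The dependence on $K$ is optimal up to logarithms when $p+q\le 1$. Theorem 1 cannot hold without pure nodes unless $\mathrm{NP}\subseteq\mathrm{BPP}$. Approximating the co-membership matrix can require rank nearly $K^2$.

**Related work:** Spectral and tensor methods for mixed memberships [2]–[4] rely on a mean matrix of rank $K$ and on its conditioning. Abbe and Sandon [5] handle a fixed number of overlapping communities by treating the $2^K$ membership profiles as disjoint blocks. Arora et al. [6] allow worst-case overlaps under a gap assumption and a bound on memberships per node. Göbel, Ruff and Schiller [7] recover polynomially many overlapping cliques in dense graphs when memberships are random. Boolean matrix factorization is surveyed in [8]. We know of no earlier polynomial-time guarantee in the present model that is nearly linear in $K$ for worst-case overlaps.

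Several of our tools are borrowed. Pure nodes serve as references, as in [1]. The pruning step is that of the Kleitman–Winston container method [9]. The convex program is a masked version of the matrix Dantzig selector [10]. The rounding step adapts the sampling and hybrid argument for dense partition problems [11]. Independent samples are produced by graph cloning [12].

**Basic notations and definitions:** The communities are $V_1,\dots,V_K\subseteq[n]$. The *co-membership matrix* has $H_{xy}=1$ if $x=y$ or if $x,y$ share a community, and $H_{xy}=0$ otherwise. We put $H(x)=\{y:H_{xy}=1\}$, so that $H(i)=V_k$ for a pure node $i$ of $V_k$. Pairs are unordered and have distinct endpoints. A pair is *positive* if $H_{xy}=1$, and *negative* otherwise. A family of sets *covers* a pair if one of the sets contains it.

For a set of pairs $F$, $d_F(x,S)$ is the number of $F$-neighbors of $x$ in $S$, and $e_F(S)$ is the number of $F$-pairs inside $S$. For a symmetric matrix $\psi$ with zero diagonal, $\psi(x,S)=\sum_{y\in S}\psi_{xy}$, and $\psi(S)$ is the sum of $\psi$ over the pairs inside $S$. We write $\|\cdot\|$ for the spectral norm, $\|\cdot\|_*$ for the nuclear norm, $\circ$ for the entrywise product, and $J$ for the all-ones matrix.

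**Organization:** Section II describes the algorithms and Section III states their guarantees. Section IV gives the limits. Section V proves the guarantees, and Section VI concludes.

## II. Algorithm Description

The main algorithm, $FitComm$, receives the graph, $p,q,K$, an accuracy $\varepsilon\in(0,1/2]$, and a number $\mu\in(0,1]$ such that there are at most $N=\mu n^2$ positive pairs. One may always take $\mu=1$. It runs $RemovePairs$ and then $Cover$. Put

$$L=\Big\lceil100\log_2\frac{K}{\varepsilon\mu}\Big\rceil,\qquad M_*=\frac{\varepsilon^2N}{1024KL^2}.$$

The graph is first converted into $R=4L^2$ independent noisy copies of $H$ (Lemma 1). Their noise level is $\tau=16R^2n\log n/\lambda$, and $c_0\ge1$ is the absolute constant of that lemma.

A *fresh sample of row $i$* is row $i$ of a copy that the current call has not yet read. Each phase of Algorithm 2 reserves $L+1$ new copies, and each pass of Algorithm 4 reserves $2L$. Calls within the same phase or pass share these copies. Since the pure nodes are unknown, every node $i$ is tried.

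### A. Removing positive pairs

The elementary step is the following.

$Prune(F,P,X,\Delta)$: while some $x\in P$ has more than $\Delta$ $F$-neighbors in $X$, delete those neighbors from $X$. Return $X$. The arguments $P$ and $\Delta$ stay fixed during the call.

Algorithm 1 alternates pruning with estimation. Pruning shrinks the neighborhoods, which makes the estimates more accurate, which permits more pruning. Its second half bounds the column degrees as well.

**Algorithm 1** $BuildMasks(W,i,b,\ell)$

1. $P\leftarrow[n]$, $X\leftarrow[n]$, $d\leftarrow n$.
2. While $d>b$:
   - $X\leftarrow Prune(W,P,X,nd/\ell)$.
   - Take a fresh sample $h$ of row $i$.
   - $P_d\leftarrow\{x\in P:\sum_{y\in X:\,xy\in W}h_y\ge3d/8\}$.
   - $P\leftarrow P\setminus P_d$ and $d\leftarrow d/2$.
3. $P_d\leftarrow P$.
4. For each set $P_d$ defined above, put $Z\leftarrow X$ and $X_d\leftarrow\emptyset$. While $|Z|>\ell$:
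   - $Z\leftarrow Prune(W,P_d,Z,|Z|d/\ell)$.
   - Move every $y\in Z$ with $d_W(y,P_d)\le2nd/\ell$ to $X_d$.
5. For each $d$, output the indicator matrix $\Omega$ of $\{(x,y)\in P_d\times X_d:xy\in W\}$, called a *mask*, together with $\Delta_\Omega=2nd/\ell$.

Algorithm 2 maintains a set $W$ of pairs not yet declared positive. Each phase halves an upper bound $M$ on every $e_W(V_k)$.

**Algorithm 2** $RemovePairs$

1. $W\leftarrow$ all pairs, $M\leftarrow N$.
2. While $M\ge16M_*$, perform a *phase*:
   - Put $\eta=\sqrt{M_*/M}$ and $b_0=M/(64n)$.
   - For every node $i$ and every $b=2^jb_0<2n$ with $j\ge1$, call $BuildMasks(W,i,b,\ell)$ with $\ell=M/(64bL^3)$.
   - With an unused copy $Y$, solve over $f\in[0,1]^W$
$$\text{(CP)}\quad\min\sum_{e\in W}(f_e-1+2\eta)_+^2\quad\text{s.t.}\quad\|\Omega\circ(Y-f)\|\le4c_0\sqrt{\tau\Delta_\Omega}\ \text{ for all masks }\Omega.$$
   - $W\leftarrow\{e\in W:f_e<1-\eta\}$ and $M\leftarrow M/2$.
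3. Output $W$.

In (CP), $f$ is viewed as a symmetric matrix and the masks are those of the current phase. The algorithm aborts if (CP) is infeasible.

### B. Forming communities

Algorithm 3 receives a symmetric matrix $\psi$ with zero diagonal, whose nonzero entries satisfy $1\le|\psi_{xy}|\le\kappa$. If $i$ is pure, it seeks a set whose $\psi$-value is almost that of the community of $i$. Let $F$ be the support of $\psi$, and let $\rho=1/(1200L)$.

**Algorithm 3** $Extract(\psi,\kappa,i,m)$

1. $S\leftarrow\emptyset$, $X\leftarrow[n]$, $d\leftarrow\kappa n$.
2. While $d>\rho m/n$:
   - (a) While some $x\in X$ has $\psi(x,S)\ge d$, move it from $X$ to $S$.
   - (b) $X\leftarrow Prune(F,X,X,nd^2/(\rho m))$.
   - (c) Take fresh samples $h,h'$ of row $i$. Let $P=\{x\in X:\sum_{y\in X}|\psi_{xy}|h_y\ge3d/8\}$.
   - (d) For each $x\in P$ in increasing order, delete $x$ from $X$, and add it to $S$ if $\psi(x,S)+\sum_{y\in X}\psi_{xy}h'_y\ge\rho d$.
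   - (e) $d\leftarrow d/2$.
3. Run (a) once more and output $S$.

**Algorithm 4** $Cover(W)$

1. $U\leftarrow$ all pairs outside $W$.
2. While $|U|>\varepsilon N/4$, and at most $L$ times, perform a *pass*. Put $u=|U|$ and $\kappa=(24/\varepsilon)\sqrt{u/N}$. For $i=1,\dots,n$:
   - Let $\psi$ equal $1$ on the current $U$, $-\kappa$ on $W$, and $0$ elsewhere.
   - Call $Extract(\psi,\kappa,i,m)$ for each $m=2^ju/(2K)\le5u$ with $j\ge0$. Let $S$ be the result of largest $\psi$-value.
   - If $\psi(S)\ge u/(8K)$, output $S$ and delete the pairs inside $S$ from $U$.

### C. Exact recovery

When the communities are separated, a shorter algorithm applies. It needs only $p$ and $q$, and uses $R=3$ copies $Y,Y',Y''$. Thus $\tau=144n\log n/\lambda$ here. Put $\nu=2c_0\sqrt{n\tau}$.

**Algorithm 5** $ExactComm$

1. Find $\widehat H\in[0,1]^{n\times n}$ with $\|\widehat H-Y\|\le\nu$.
2. For each node $i$, let $h$ be row $i$ of $Y'$ and put $B\leftarrow\emptyset$.
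   - Repeat $\lceil\log_2n\rceil$ times: $g\leftarrow(J-\widehat H)h+(\widehat H-Y)\mathbf 1_B$, then $B\leftarrow\{x:g_x<4\nu\}$.
   - Estimate $|H(i)\triangle B|$, and $|B\setminus H(x)|$ for each $x\in B$. These are affine functions of $H$, and we evaluate them at $Y''$.
   - Keep $B$ if $|B|\ge8\nu$ and all the estimates are at most $\nu$.
3. Output the distinct sets kept.

## III. Main Results

### A. Sufficient conditions

**(A1) Random graph model.** Edges are independent. A positive pair is an edge with probability $p$ and a negative pair with probability $q$, where $0\le q<p\le1$ are known.

**(A2) Pure nodes.** Every community contains a node that belongs to no other community.

The third condition is used only for exact recovery. Here and below, $C$ is a sufficiently large absolute constant.

**(A3) Separation.** We have $K\ge2$ and

$$\beta:=\min_k\min_{x\notin V_k}|V_k\setminus H(x)|\ \ge\ \frac{C\sqrt{np\log n}}{p-q}.$$

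### B. Results

**Theorem 1** *Assume (A1) and (A2), and that there are at most $\mu n^2$ positive pairs. Let $\varepsilon\in(0,1/2]$, and suppose that*

$$\mu\lambda\ \ge\ C\,\frac{K}{\varepsilon^2}\,\log n\,\log^{13}\frac{K}{\varepsilon\mu}.\tag{1}$$

*Given $p,q,K,\varepsilon,\mu$, the algorithm $FitComm$ runs in time $n^{O(1)}$, with an absolute exponent. With probability at least $1-1/n$, it outputs $O(K\log(1/\varepsilon))$ sets for which the number of covered negative pairs plus the number of uncovered positive pairs is at most $\varepsilon\mu n^2$.*

The first stage has a guarantee for each individual community.

**Proposition 1** *Under the assumptions of Theorem 1, with probability at least $1-1/n$, the output $W$ of $RemovePairs$ satisfies $e_W(V_k)\le16M_*$ for every $k$ and omits at most $\varepsilon N/16$ negative pairs.*

**Remark 1** *Theorem 1 does not assert that the output sets are individually close to the true communities. Exact recovery is impossible under (A1) and (A2) alone, since adding a node to a community may change only one pair of $H$.*

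**Theorem 2** *Under (A1), (A2) and (A3), $ExactComm$ runs in polynomial time and outputs exactly $V_1,\dots,V_K$ with probability at least $1-1/n$.*

**Remark 2** *Take disjoint sets $S,T$ of size $\beta$, let $V_1=[n]\setminus S$ and $V_2=[n]\setminus T$, and put $p=1/2$, $q=0$. The complement of the observed graph is $G(n,1/2)$ with a planted biclique $S\times T$. Weakening (A3) by more than a factor of order $\sqrt{\log n}$ would therefore give an efficient algorithm for planted bicliques of size $o(\sqrt n)$, which is conjectured not to exist.*

### C. Performance comparison

- Suppose $p$, $q$ and $p-q$ have order $\log n/n$. Then [1] requires $\Theta(n)$ pure nodes per community. Theorem 2 requires one, together with $\beta=\Omega(n)$ and a large enough constant in the degree. In dense graphs the two exact recovery conditions are incomparable.
- For $K$ equal disjoint communities, take $\mu=1/K$. Up to logarithms, (1) becomes the condition $\lambda\gtrsim K^2$ of convex clustering [13].
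- Generic low-rank and nuclear-norm guarantees, as in [14], have error terms governed by $r/\lambda$ or $\|X\|_*/(n\sqrt\lambda)$, where $X$ approximates the signal and has rank $r$. By Proposition 4, these can be vacuous until $\lambda$ is nearly $K^2$. Max-norm bounds for noiseless completion [15] also give $K^2$ when applied with the generic margin of order $1/K$.

## IV. Limits

**Proposition 2** *Let $p+q\le1$, $2\le K\le n/4$ and $\lambda\le K$. For every estimator of $H$, there are $K$ communities satisfying (A2) on which it misclassifies at least $n^2/512$ pairs in expectation.*

*Proof:* Let $g=\lfloor n/(2K)\rfloor\ge n/(4K)$. Give each community $k<K$ a group of $g$ pure nodes, and give community $K$ one pure node. At least $n/4$ nodes remain. Put each of them in $V_K$, and in each other $V_k$ independently with probability $1/2$.

For such a node $y$, the bit $\mathbf 1\{y\in V_k\}$ determines the $g$ pairs between $y$ and group $k$, and affects no other pair. The Hellinger affinity for one pair is

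$$1-\tfrac12(\sqrt p-\sqrt q)^2-\tfrac12(\sqrt{1-q}-\sqrt{1-p})^2\ge1-\lambda/n,$$

where we used $1-q\ge p$. The affinity for $g$ pairs is therefore at least $1/2$. The Bayes error is at least a quarter of the squared affinity, so each of these pairs is misclassified with probability at least $1/16$. There are at least $(K-1)gn/4\ge n^2/32$ such pairs. ∎

The next result uses polynomially small $\varepsilon$, which Theorem 1 allows.

**Proposition 3** *If some polynomial-time algorithm has the guarantee of Theorem 1 without (A2), even just for $p=1$ and $q=0$, then $\mathrm{NP}\subseteq\mathrm{BPP}$.*

*Proof:* For some $\delta>0$, it is NP-hard to approximate within $r^\delta$ the least number of cliques covering the edges of an $r$-vertex graph [16]. Take such a graph, without isolated vertices and with cover number $K\le r^2$. Replace each vertex by a clique of $r^7$ nodes and each edge by a complete bipartite graph. The result is the co-membership graph of $K$ communities on $n=r^8$ nodes.

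With $\mu=1$ and $\varepsilon=1/(4r^2)$, condition (1) holds for large $r$. Run the algorithm, and then choose one random node for each original vertex. If the run succeeds, the expected number of misclassified pairs among these nodes is at most $\varepsilon r^2=1/4$. So, with probability at least $3/4$, the output restricts to an edge clique cover of size $O(K\log r)$. Trying every $K$ and keeping the smallest valid cover gives an $O(\log r)$-approximation. ∎

**Proposition 4** *For each $\delta\in(0,1)$ there are instances satisfying (A2), with $K$ arbitrarily large, on which every matrix $X$ with $\|X-(2H-J)\|_F\le n/16$ has $\|X\|_*\ge nK^{1-\delta}/32$ and rank at least $K^{2-2\delta}/4096$.*

*Proof:* By [17, Theorem 2.6], there are arbitrarily large graphs with $r$ vertices and at least $r^2/4$ edges whose edges split into $t\le r^{1+\delta}$ induced matchings. Let $s>t$ be a power of two, and let $h_1,\dots,h_t\in\{\pm1\}^s$ be orthogonal.

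The nodes are the pairs $(v,a)$, where $v$ is a vertex and $a\in[s]$. Matching $k$ defines two communities: take the nodes $(v,a)$ with $v$ in that matching, and split them by the sign of $h_k(a)$. Add one pure node to each community. Then $K=2t\ge r$ and $n\le2rs$.

Let $B$ have the block $h_kh_k^\top$ in position $(v,v')$ when $vv'$ lies in matching $k$, and zeros elsewhere. The matchings are induced, so no other matching contains both $v$ and $v'$. Hence $B=2H-J$ on the support of $B$, which has at least $n^2/8$ entries.

The vectors $\mathbf 1_{\{v\}}\otimes h_k$ are orthogonal. The matrix $B/s$ swaps some of them in pairs and vanishes on the orthogonal complement of those. Thus $\|B\|=s\le n/r\le2n/K^{1-\delta}$. Since $\|B\|_F\le n$,

$$\|B\|\,\|X\|_*\ge\langle B,X\rangle\ge n^2/8-n^2/16.$$

This gives the first bound. The second follows from $\|X\|_*\le\sqrt{\operatorname{rank}X}\,\|X\|_F$ and $\|X\|_F\le2n$. ∎

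## V. Proofs

**Lemma 1** *Under (A1), one can generate $R$ matrices of mean $H$, with all entries mutually independent, in time polynomial in $n$ and $R$. Let $\tau=16R^2n\log n/\lambda$. For an absolute constant $c_0$ and each such matrix $Y$, each of the following holds with probability at least $1-n^{-10}$.*

*(i) For a fixed row $i$ and a fixed vector $w$,*
$$\Big|\sum_yw_y(Y_{iy}-H_{iy})\Big|\le c_0\big(\sqrt\tau\,\|w\|_2+\tau\|w\|_\infty\big).$$

*(ii) For a fixed $0/1$ matrix $\Omega$ with all row and column sums at most $\Delta$, where $\Delta\ge\tau$,*
$$\|\Omega\circ(Y-H)\|\le2c_0\sqrt{\tau\Delta}.$$

*Proof:* Put $r=2R$, $q'=p/2$ and $p'=q'+(p-q)/(2r)$. Let $\mathsf P$ and $\mathsf Q$ be the laws of $r$ independent Bernoulli variables with means $p'$ and $q'$ respectively. Pointwise,

$$\frac{1-p}{1-q}\le1-(p-q)\le\Big(\frac{1-p'}{1-q'}\Big)^r\le\frac{\mathsf P}{\mathsf Q}\le e^{(p-q)/p}\le\frac pq.$$

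Therefore

$$\frac{(1-q)\mathsf P-(1-p)\mathsf Q}{p-q}\qquad\text{and}\qquad\frac{p\mathsf Q-q\mathsf P}{p-q}$$

are probability laws. Both are exchangeable and hence easy to sample. For each pair, sample from the first if it is an edge, and from the second otherwise. The resulting law is $\mathsf P$ for a positive pair and $\mathsf Q$ for a negative pair.

Replace each bit $z$ by $(z-q')/(p'-q')$, and place the $r$ values in the $(x,y)$ and $(y,x)$ entries of the $R$ matrices. Set the diagonals to $1$. Each centered entry has variance and absolute value at most $4r^2p/(p-q)^2=\tau/\log n$.

Bernstein's inequality, in its matrix form [18], states the following. A sum of independent centered $n\times n$ matrices, each of norm at most $a$ and with total row and column variance at most $v$, has norm exceeding $t$ with probability at most $2n\exp(-t^2/(2v+2at/3))$. Taking $a=\tau/\log n$ and $v=\Delta a$ gives (ii). The scalar inequality gives (i). ∎

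Every application of Lemma 1 below has its weights or mask determined by entries other than those being read. There are $O(n^3)$ applications, since (1) and $\lambda\le n$ give $L^3\le n$. With probability at least $1-1/n$ they all hold, and we argue on this event.

For the analysis of $FitComm$ we record two facts. First, since $R=4L^2$, condition (1) gives

$$M_*\ge c_1n\tau L^7,\tag{2}$$

where $c_1$ can be made as large as needed by increasing $C$.

Second, each of the parameters $M,b,d,|Z|,m$ changes by a factor of at least two per round, within a range of ratio at most

$$2^{17}L^5\big(K/(\varepsilon\mu)\big)^2\le2^{L-2}.$$

For $|Z|$, the halving is shown in Lemma 3. For $d$ in $Extract$, we use the bounds $\kappa\le25/\varepsilon$ and $m\ge\varepsilon N/(8K)$, which hold in $Cover$. Each of these loops thus has at most $L-1$ rounds.

**Lemma 2** *If $d_F(x,V\cap X)\le d$ for all $x\in P$, then $Prune(F,P,X,\Delta)$ deletes at most $|X|d/\Delta$ members of $V$.*

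*Proof:* There are at most $|X|/\Delta$ steps, and each deletes at most $d$ members. ∎

**Lemma 3** *In every call of $BuildMasks$ made by Algorithm 2, each mask $\Omega$ has row and column sums at most $\Delta_\Omega$, and $\Delta_\Omega\ge\tau$. If $i$ is a pure node of a community $V$, then also:*

*(i) every $x\in P_d$ satisfies $d\le\max\{4d_W(x,V),b\}$;*

*(ii) at most $2L^2\ell$ members of $V$ lie outside $\bigcap_dX_d$.*

*Proof:* The parameters satisfy $\ell\le n$ and, by (2),

$$b\ell=M/(64L^3)\ge256c_0^2n\tau.\tag{3}$$

In particular $b\ge256c_0^2\tau$. Every value of $d$ exceeds $b/2$, so $\Delta_\Omega\ge b\ge\tau$.

Consider a round of line 4 that starts with $|Z|=z$. After pruning, each node of $P_d$ has at most $zd/\ell$ neighbors in $Z$. So fewer than $z/2$ nodes of $Z$ have more than $2nd/\ell$ neighbors in $P_d$, and $|Z|$ at least halves. Summing $zd/\ell$ over the rounds bounds the row sums by $2nd/\ell$. The column sums obey this bound by construction.

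Now let $i$ be pure, so that samples of row $i$ have mean $\mathbf 1_V$. We claim that each round of line 2 starts with $d_W(x,V\cap X)\le d$ for all $x\in P$. This holds for $d=n$. After pruning, each sum defining $P_d$ has at most $nd/\ell$ terms. By Lemma 1, (3) and $d>b$, it differs from $d_W(x,V\cap X)$ by at most

$$c_0\big(\sqrt{\tau nd/\ell}+\tau\big)\le d/8.$$

Nodes placed in $P_d$ therefore have $d_W(x,V)\ge d/4$, while the remaining nodes have $d_W(x,V\cap X)\le d/2$. This proves the claim. Since the last value of $d$ is at most $b$, it also proves (i).

By Lemma 2, each round of line 2 loses at most $\ell$ members of $V$. As $X$ only shrinks, every $x\in P_d$ still has $d_W(x,V\cap X)\le d$ in line 4. Each round there also loses at most $\ell$ members, and the final $Z$ has at most $\ell$ nodes. The total loss over all $d$ is at most $L\ell+L\cdot L\ell\le 2L^2\ell$. ∎

### Proof of Proposition 1

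We show by induction that $e_W(V_k)\le M$ for all $k$ at the start of each phase. This holds initially because $M=N$.

Fix a phase. The masks are independent of $Y$, so Lemmas 1 and 3 show that $H$ is feasible for (CP). The solution $f$ consequently satisfies

$$\|\Omega\circ(H-f)\|\le6c_0\sqrt{\tau\Delta_\Omega}\quad\text{for every mask }\Omega.\tag{4}$$

*Progress in each community.* Fix a community $V$ and a pure node $i$ of $V$. Write $D(x)=d_W(x,V)$, so that $\sum_{x\in V}D(x)\le2M$. Orient each $W$-pair inside $V$ as $(x,y)$ with $D(x)\ge D(y)$.

At most $nb_0=M/64$ of these pairs have $D(y)\le b_0$. In every other pair, $y$ lies in one of the classes

$$B_b=\{y\in V:b/2<D(y)\le b\}.$$

Consider the call of $BuildMasks$ for $i$ and $b$. By Lemma 3(ii), at most $2L^2\ell b=M/(32L)$ pairs have $y\in B_b\setminus\bigcap_dX_d$. Over all $b$, this excludes at most $M/32$ further pairs.

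Each remaining pair belongs to the mask $\Omega$ indexed by $i,b,d$ for some $b,d$, and lies in $A_{b,d}\times B_b$, where

$$A_{b,d}=\{x\in V\cap P_d:D(x)>b/2\}.$$

By Lemma 3(i), $D(x)\ge d/4$ on $A_{b,d}$. Hence $|A_{b,d}|\le8M/d$ and $|B_b|\le4M/b$. Also $\Delta_\Omega=128ndbL^3/M$. Since $H=1$ on $V\times V$, (4) gives

$$\sum_{(x,y)\in A_{b,d}\times B_b}\Omega_{xy}(1-f_{xy})\le6c_0\sqrt{\tau\Delta_\Omega|A_{b,d}||B_b|}\le384c_0\sqrt{\tau nML^3}.$$

All the terms are nonnegative, and a pair that stays in $W$ contributes more than $\eta$. There are at most $L^2$ choices of $(b,d)$. By (2), the number of pairs inside $V$ that stay in $W$ is at most

$$\frac M{64}+\frac M{32}+\frac{384c_0\sqrt{\tau nML^7}}{\eta}=\frac{3M}{64}+384c_0M\sqrt{\frac{\tau nL^7}{M_*}}\le\frac M2.$$

This completes the induction. At termination $M<16M_*$, which proves the first assertion.

*Negative pairs removed.* Put $w_e=(f_e-1+2\eta)_+$. Since $H$ is feasible, first-order optimality gives $\sum_{e\in W}w_e(H_e-f_e)\ge0$. Equivalently,

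$$\sum_{e\in W\text{ negative}}w_ef_e\le\sum_{e\in W\text{ positive}}w_e(1-f_e).$$

When $w_e>0$ we have $w_e+(1-f_e)=2\eta$, so each term on the right is at most $\eta^2$. The number of such terms is at most $\min\{N,KM\}\le\sqrt{NKM}$. Since $\eta\le1/4$, every negative pair that is removed contributes at least $\eta/2$ on the left. The phase therefore removes at most

$$2\eta\sqrt{NKM}=2\sqrt{NKM_*}=\frac{\varepsilon N}{16L}$$

negative pairs. There are at most $L$ phases. ∎

**Lemma 4** *Consider a call $Extract(\psi,\kappa,i,m)$ made by $Cover$, where $i$ is a pure node of a community $V$. If $\sum_{x,y\in V}|\psi_{xy}|\le m$ and $m\ge\kappa^2M_*$, then the output satisfies $\psi(S)\ge\psi(V)-m/100$.*

*Proof:* The matrix $\psi$ depends only on earlier copies and on rows before $i$ of the current copies. It is thus independent of the samples read in this call.

We follow the hybrid set $T=S\cup(V\cap X)$, which starts at $V$. We also maintain the invariant

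$$|\psi|(x,V\cap X)\le d\quad\text{for all }x\in X,\tag{5}$$

where $|\psi|$ is the entrywise absolute value. It holds for $d=\kappa n$.

In step (a), moving a member of $V$ leaves $T$ unchanged. Moving a non-member increases $\psi(T)$ by $\psi(x,S)+\psi(x,V\cap X)$, which is nonnegative by (5).

After (a), deleting a member of $V$ from $X$ decreases $\psi(T)$ by at most $2d$. Nonzero entries of $|\psi|$ are at least $1$, so by (5) and Lemma 2, step (b) deletes at most $\rho m/d$ members. Its cost is at most $2\rho m$.

After (b), every weight vector $w$ used in (c) or (d) has $\|w\|_\infty\le\kappa$ and $\|w\|_2^2\le\kappa^2nd^2/(\rho m)$. The weights in (d) depend on $h$ but not on $h'$, because a node of $P$ leaves $X$ whether or not it joins $S$. By Lemma 1, all estimation errors are at most

$$c_0\Big(\kappa d\sqrt{\frac{\tau n}{\rho m}}+\kappa\tau\Big)\le\rho d.$$

Here we used $d>\rho m/n$ and $m\ge4c_0^2\kappa^2\tau n/\rho^3$, which follows from (2).

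Nodes outside $P$ therefore satisfy (5) with $d/2$ in place of $d$, so the invariant is preserved. Nodes in $P$ have $|\psi|(x,V)\ge d/4$, so $|P\cap V|\le4m/d$.

In step (d), a non-member is added only if its true contribution $\psi(x,S)+\psi(x,V\cap X)$ is nonnegative. A member is rejected only if its true contribution is below $2\rho d$. The cost of (d) is thus at most $8\rho m$.

After line 3, deleting the remaining members of $V\cap X$ turns $T$ into $S$, at a cost of at most $2dn\le2\rho m$. The total cost is at most $(10L+2)\rho m\le m/100$. ∎

### Proof of Theorem 1

By Proposition 1, $U$ contains at most $\varepsilon N/16$ negative pairs. In every pass we therefore have $\varepsilon N/4<u\le1.04N$. It follows that $1\le\kappa\le25/\varepsilon$ and

$$16\kappa^2M_*\le\frac{16u}{KL^2}\le\frac{u}{40K}.\tag{6}$$

Fix a pass and one pure node in each community. Let $a_k$ be the value of $e_U(V_k)$ when the pure node of $V_k$ is reached. Let $g_k$ be the number of pairs deleted from $U$ at that step.

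Suppose that $a_k\ge u/(4K)$. Proposition 1 and (6) give $\kappa e_W(V_k)\le a_k/10$. Hence

$$\psi(V_k)\ge0.9a_k,\qquad\sum_{x,y\in V_k}|\psi_{xy}|\le2.2a_k.$$

One of the values of $m$ tried lies in $[2.2a_k,4.4a_k]$, and it is at least $\kappa^2M_*$ by (6). Lemma 4 gives $\psi(S)\ge a_k/2\ge u/(8K)$. So a set is output, and $g_k\ge a_k/2$.

In all cases, then, $a_k\le u/(4K)+2g_k$. Let $u'$ be the size of $U$ after the pass. The chosen pure nodes are distinct, so $\sum_kg_k\le u-u'$. Every positive pair lies in some community, so

$$u'\le\frac{\varepsilon N}{16}+\sum_ka_k\le\frac u4+\frac u4+2(u-u').$$

Thus $u'\le5u/6$. After $O(\log(1/\varepsilon))$ passes, and fewer than $L$, we reach $|U|\le\varepsilon N/4$. Each output set deletes at least $u/(8K)$ pairs from $U$, so each pass outputs at most $8K$ sets.

Every output set has $\kappa e_W(S)\le e_U(S)$. A pass therefore covers at most $u/\kappa=\varepsilon\sqrt{uN}/24$ pairs of $W$. Summing the geometric series, all passes together cover at most

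$$\frac{1.02\,\varepsilon N}{24(1-\sqrt{5/6})}\le\frac{\varepsilon N}2$$

pairs of $W$. The covered negative pairs thus number at most $\varepsilon N/2+\varepsilon N/16$. An uncovered positive pair lies in $W$ or in the final $U$, so there are at most $16KM_*+\varepsilon N/4$ of these. The sum is less than $\varepsilon N$.

Finally, (1) and $\lambda\le n$ bound $K$, $1/\varepsilon$ and $1/\mu$ by $n$. All steps other than (CP) take polynomial time. Each instance of (CP) is a semidefinite program with at most $nL^2$ norm constraints, which $H$ satisfies with slack. The constants in the proof of Proposition 1 leave room for solving it to inverse-polynomial accuracy. ∎

### Proof of Theorem 2

By (A3), $\beta\ge8\nu$. Since $\beta\le n$, this also gives $\tau\le n$. Lemma 1 now yields $\|Y-H\|\le\nu$, so $\widehat H$ exists and can be found by semidefinite programming. It also bounds by $\nu$ the error of each row estimate with weights in $[-1,1]$.

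*Pure nodes.* Let $i$ be a pure node of a community $V$. Put $v=\mathbf 1_V$ and $g^*=(J-H)v$. Then $g^*_x=|V\setminus H(x)|$, which is $0$ on $V$ and at least $8\nu$ outside $V$. In each iteration,

$$g-g^*=(J-\widehat H)(h-v)+(H-Y)v+(Y-\widehat H)(v-\mathbf 1_B).$$

The first two terms do not depend on $B$. Since $h$ is independent of $\widehat H$, each has entries bounded by $\nu$ in absolute value. At any node misclassified by the next set $B'$, the third term therefore has absolute value at least $2\nu$. Hence

$$4\nu^2|B'\triangle V|\le\|(Y-\widehat H)(v-\mathbf 1_B)\|_2^2\le\nu^2|B\triangle V|.$$

The error shrinks by a factor of four in each iteration, so the final set is $V$. It is kept, because $|V|\ge\beta$ and all the estimated quantities equal zero.

*Other nodes.* Suppose that the set $B$ built from a node $i$ is kept. Since $B$ is independent of $Y''$,

$$|H(i)\triangle B|\le2\nu,\qquad|B\setminus H(x)|\le2\nu\quad\text{for all }x\in B.$$

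If $i$ belongs to no community, then $|B|\le1+2\nu<8\nu$, a contradiction.

Suppose instead that $i\in V_k\cap V_l$ with $k\ne l$. Applying (A3) to $V_l$ and a pure node of $V_k$ gives $|V_l\setminus V_k|\ge8\nu$. Since $V_l\subseteq H(i)$, the set $B$ contains some $x\in V_l\setminus V_k$. Applying (A3) again gives $|V_k\setminus H(x)|\ge8\nu$. Since $V_k\subseteq H(i)$, we get $|B\setminus H(x)|\ge6\nu$, a contradiction.

The sets kept are therefore exactly the communities. ∎

## VI. Conclusion

With $p,q,K$ known and one pure node in each community, arbitrary overlaps can be fitted in polynomial time, to any fixed accuracy, at a signal-to-noise ratio of $K$ times logarithmic factors. With sufficient separation, one pure node per community also gives exact recovery.

We have not optimized the logarithms, and we do not know whether exactly $K$ output sets suffice in Theorem 1. Proposition 3 concerns algorithms that must output few communities at high accuracy. It remains open whether, without pure nodes, the matrix $H$ alone can be estimated efficiently to constant accuracy when $\lambda$ is nearly linear in $K$.

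## References

[1] A. Ray, J. Ghaderi, S. Sanghavi, and S. Shakkottai. Overlap graph clustering via successive removal. In *Allerton Conference*, 2014.

[2] A. Anandkumar, R. Ge, D. Hsu, and S. M. Kakade. A tensor approach to learning mixed membership community models. *Journal of Machine Learning Research*, 15, 2014.

[3] E. Kaufmann, T. Bonald, and M. Lelarge. A spectral algorithm with additive clustering for the recovery of overlapping communities in networks. arXiv:1506.04158.

[4] X. Mao, P. Sarkar, and D. Chakrabarti. Estimating mixed memberships with sharp eigenvector deviations. *Journal of the American Statistical Association*, 116, 2021.

[5] E. Abbe and C. Sandon. Community detection in general stochastic block models: fundamental limits and efficient recovery algorithms. arXiv:1503.00609.

[6] S. Arora, R. Ge, S. Sachdeva, and G. Schoenebeck. Finding overlapping communities in social networks: toward a rigorous approach. In *ACM EC*, 2012.

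[7] A. Göbel, J. Ruff, and L. Schiller. Robust algorithms for finding cliques in random intersection graphs via sum-of-squares. arXiv:2511.20376.

[8] P. Miettinen and S. Neumann. Recent developments in Boolean matrix factorization. arXiv:2012.03127.

[9] D. J. Kleitman and K. J. Winston. On the number of graphs without 4-cycles. *Discrete Mathematics*, 41, 1982.

[10] E. J. Candès and Y. Plan. Tight oracle inequalities for low-rank matrix recovery from a minimal number of noisy random measurements. *IEEE Transactions on Information Theory*, 57, 2011.

[11] O. Goldreich, S. Goldwasser, and D. Ron. Property testing and its connection to learning and approximation. *Journal of the ACM*, 45, 1998.

[12] M. Brennan, G. Bresler, and W. Huleihel. Universality of computational lower bounds for submatrix detection. In *COLT*, 2019.

[13] Y. Chen, S. Sanghavi, and H. Xu. Clustering sparse graphs. In *NIPS*, 2012.

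[14] S. Chatterjee. Matrix estimation by universal singular value thresholding. *Annals of Statistics*, 43, 2015.

[15] N. Srebro and A. Shraibman. Rank, trace-norm and max-norm. In *COLT*, 2005.

[16] C. Lund and M. Yannakakis. On the hardness of approximating minimization problems. *Journal of the ACM*, 41, 1994.

[17] N. Alon, A. Moitra, and B. Sudakov. Nearly complete graphs decomposable into large induced matchings and their applications. arXiv:1111.0253.

[18] J. A. Tropp. User-friendly tail bounds for sums of random matrices. *Foundations of Computational Mathematics*, 12, 2012.
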